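\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks[2]

\begin{document}
\title{A Short Proof of Semi-Finite Length Expansions for Secure Random Number Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The length of a secret key extractable from $n$ i.i.d.\ samples is bounded by three smoothed entropic quantities. Hayashi expanded them up to the constant order by combining the Bahadur--Rao theorem with the Edgeworth expansion. We give a short proof that invokes neither result and evaluates one absolutely convergent Fourier integral instead. We assume that the conditional self-information has positive variance and a finite fourth moment. For non-lattice sources, we recover Hayashi's two equalities and sharpen his inequality to an equality. The error tends to zero, and it is $O(1/\sqrt n)$ under a condition weaker than Cram\'er's. The original statement does not hold for every source: some non-lattice sources have a larger error, and lattice sources need a periodic correction, which we determine with error $O(1/\sqrt n)$.
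\end{abstract}

\section{Introduction}
In secure random number generation, a key is distilled from $n$ independent copies of a variable $A$, while an eavesdropper holds the corresponding copies of a correlated variable $E$. The optimal key length lies between single shot bounds given by smoothed entropies \cite{Renner,WH}, which are expensive to compute for large $n$. Second order analysis \cite{H16,RT,BCT} gives a computable approximation, but its error is not guaranteed to vanish. For this reason, Hayashi \cite[Theorem 1]{H18} expanded one upper bound, $H_{\min}^\eps$, and two lower bounds, $\ell_{\min}^\eps$ and $\ell_2^\eps$, up to the constant order. He named this approach semi-finite length analysis.

The only proof known to us is the one in \cite[Sections VIII and IX]{H18}. It cuts the conditional self-information $S$ of the $n$ samples at a threshold. One resulting term is handled by the Edgeworth expansion. The others are handled by a perturbed form of the Bahadur--Rao theorem \cite{BR}, applied to two different unnormalized measures. The expansions are then matched and optimized separately for each bound.

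In this paper, we do not cut at a threshold. Let $W$ be an exponential variable with mean one, independent of $S$. Our proof has two steps.
\begin{description}
\item[S1] All three bounds are given exactly by the distribution functions of $S+W$ and $S-W$ (Lemma \ref{L1}). For $\ell_2^\eps$, one use of the Cauchy--Schwarz inequality solves the whole optimization.
\item[S2] The variable $W$ makes the Fourier inversion integral for these functions absolutely convergent. Hence a Taylor expansion evaluates it directly (Lemma \ref{L2}).
\end{description}
The main outside tool is the inversion formula. We need no change of measure and no limit theorem. We also avoid the smoothing inequality on which the usual proof of the Edgeworth expansion rests.

The statement of \cite[Theorem 1]{H18} covers every source and has error $O(1/\sqrt n)$. In this generality it is false (Proposition \ref{P1}). Our Theorem \ref{T1} gives the correct expansions whenever the conditional self-information has positive variance and a finite fourth moment. Positive variance is already needed to define the original formulas, and the moment condition is automatic when $A$ has a finite alphabet. The original statement follows, including its error term, under Cram\'er's condition and for almost every source on finite alphabets with $|{\cal A}|\ge2$ and $|{\cal A}||{\cal E}|\ge3$. It also follows whenever the Edgeworth estimate assumed in \cite{H18} is valid (Remark \ref{R2}).

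Several ingredients come from earlier work. Smoothing by clipping the density is standard; see \cite{H18,RT,Gour}. The closest single shot result is that of Yang, Schaefer, and Poor \cite[Lemma 2]{YSP}, whose bound contains the same expectations as ours with a free clipping level. Our formula for $\ell_2^\eps$ identifies the best level by convex duality, a method also applied to the smooth collision entropy in \cite{RT}. Writing a clipped expectation as a tail probability with an auxiliary variable is a device from random coding \cite{MG}, where inversion integrals are also in use \cite{FS}. The Taylor expansion in S2, and the occurrence of periodic terms on a lattice, are classical \cite{Esseen}, \cite[Chapter XVI]{Feller}. Diophantine conditions in such expansions are studied in \cite{Breuillard,Bobkov}, and the paper \cite{NBHWX} uses the Fourier decay of another kernel to weaken them in a refined Chernoff bound. Our contribution is to reduce all three bounds to one integral, and to obtain the corrected expansions from it.

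Section \ref{S2} fixes the notation. Section \ref{S3} derives the single shot formulas and states the main theorem. Section \ref{S4} states its counterpart for hypothesis testing. Section \ref{S5} evaluates the integral, and Section \ref{S6} deduces both theorems. Section \ref{S7} concludes. The appendix examines the range of validity of the original statement, and is not needed for the theorems.

\section{Preliminaries}\label{S2}
\subsection{Notations}
Logarithms are natural, and $(x)_+:=\max\{x,0\}$. The standard Gaussian distribution function and density are $\Phi$ and $\varphi$. We fix $\eps\in(0,1)$ and put $z:=\Phi^{-1}(\eps)$. Implied constants depend only on the source and on $\eps$.

Throughout, $X$ is a real random variable with mean $\mu$, variance $V$, and third central moment $\mu_3$, such that
\begin{equation}
V>0,\qquad \E X^4<\infty. \label{M}
\end{equation}
Let $S$ be the sum of $n$ independent copies of $X$, and let $W$ be independent of $S$ with density $e^{-w}$ on $w>0$. We define
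\begin{align}
G_+(m)&:=\Pr\{S+W\le m\}=\E(1-e^{S-m})_+, \label{Gp}\\
G_-(m)&:=\Pr\{S-W\le m\}=\E\min\{1,e^{m-S}\}. \label{Gm}
\end{align}
Both functions are continuous, and are strictly increasing where their values lie in $(0,1)$. So there are unique numbers $m_\pm$ with $G_\pm(m_\pm)=\eps$.

\subsection{Quantities for higher order asymptotics}
Our expansions are written in terms of
\begin{equation}
c_n:=n\mu+\sqrt{nV}\,z+\frac{\mu_3}{6V}(z^2-1),\qquad
\rho_n:=\frac{\varphi(z)}{\sqrt{nV}} .
\end{equation}
We call $X$ a lattice variable when $X\in b+d\mathbb{Z}$ almost surely for some $b$ and some $d>0$. The largest such $d$ is its span. Let $f(t):=\E e^{it(X-\mu)}$. For $t\ne0$, we have $|f(t)|=1$ exactly when $X$ is a lattice variable and $t\in(2\pi/d)\mathbb{Z}$.

In the \emph{non-lattice case}, we put $b=d=0$ and
\begin{equation}
\gamma:=1,\qquad g(u):=1,\qquad
r_n:=\frac1{\sqrt n}+\sqrt n\int_1^\infty\frac{|f(t)|^n}{t^2}\,dt .
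\end{equation}
In the \emph{lattice case}, we put
\begin{equation}
\gamma:=\frac{d}{1-e^{-d}},\qquad
g(u):=u-\frac d2+\gamma e^{-u}\quad(0\le u\le d),\qquad
r_n:=\frac1{\sqrt n}.
\end{equation}
Here $g(0)=g(d)=\gamma-d/2$, and we extend $g$ to a continuous function of period $d$. On $[0,d]$, it is convex and $g(u)+g(-u)=\gamma(e^{-u}+e^{u-d})$. Hence, in both cases,
\begin{equation}
g(u)\le\gamma-d/2,\qquad g(u)+g(-u)\ge2\gamma e^{-d/2}. \label{gb}
\end{equation}
Finally, with $\theta_n:=c_n-nb$, we define
\begin{equation}
\psi_+(s):=s-g(\theta_n+s),\qquad \psi_-(s):=s+g(-\theta_n-s).
\end{equation}
The slopes of $\psi_\pm$ lie in $[\gamma e^{-d},\gamma]$. So $\psi_\pm$ has a unique zero $s_\pm$, which is bounded in $n$ because $g$ is bounded. In the non-lattice case, we simply have $\psi_\pm(s)=s\mp1$ and $s_\pm=\pm1$.

\section{Secure Random Number Generation}\label{S3}
\subsection{Problem formulation}
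Let $P_{AE}$ be a distribution on ${\cal A}\times{\cal E}$, where ${\cal A}$ is finite or countable and ${\cal E}$ is any measurable space. In this section,
\[
X:=-\log P_{A|E}(A|E),
\]
so that $\mu$ is the conditional entropy. When ${\cal A}$ is finite, all moments of $X$ are finite because $X\ge0$ and $\Pr\{X>x\}\le|{\cal A}|e^{-x}$.

Densities, integrals, and norms are taken with respect to the product of the counting measure on ${\cal A}^n$ and $P_E^n$. Let $p$ be the density of $P_{AE}^n$, so that $S=-\log p$. A density $q$ has conditional min-entropy $-\log\|q\|_\infty$ and conditional collision entropy $-\log\|q\|_2^2$ relative to $P_E^n$. Thus the three quantities of \cite{H18}, evaluated at $(P_{AE}^n|P_E^n)$, are
\begin{align}
H_{\min}^\eps&:=\sup\{-\log\|q\|_\infty : \|q\|_1=1,\ \tfrac12\|p-q\|_1\le\eps\},\\
\ell_{\min}^\eps&:=\sup\{\ell: \|p-q\|_1+\tfrac12e^{\ell/2}\|q\|_\infty^{1/2}\le\eps\text{ for some }q\},\\
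\ell_2^\eps&:=\sup\{\ell: \|p-q\|_1+\tfrac12e^{\ell/2}\|q\|_2\le\eps\text{ for some }q\},
\end{align}
where $q\ge0$ and $\|q\|_1\le1$. Consider keys that, jointly with $E^n$, are within variational distance $\eps$ of a uniform key independent of $E^n$. Their largest length $\ell^\eps$ satisfies $\ell_{\min}^\eps\le\ell_2^\eps\le\ell^\eps\le H_{\min}^\eps$, up to rounding the key size to an integer \cite{WH,H18}. This relation motivates the definitions, and our proofs do not use it.

\subsection{Single shot analysis}
\begin{lemma}\label{L1}
For every $n$, we have
\begin{align}
H_{\min}^\eps&=\min\{m_+,\,n\log|{\cal A}|\},\label{a1}\\
e^{\ell_{\min}^\eps/2}&=2\sup_m e^{m/2}\big(\eps-G_+(m)\big),\label{a2}\\
e^{\ell_2^\eps}&=4e^{m_-}\big(\eps-G_+(m_-)\big).\label{a3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $p_m:=\min\{p,e^{-m}\}$. By \eqref{Gp}, every $q\le e^{-m}$ satisfies
\begin{equation}
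\int(p-q)_+\ \ge\ \|p-p_m\|_1=G_+(m),\label{clip}
\end{equation}
with equality when $q\ge p_m$. For a probability density $q$, the left-hand side equals $\frac12\|p-q\|_1$. A probability density $q\le e^{-m}$ exists exactly when $m\le n\log|{\cal A}|$, and it can then be chosen above $p_m$. This proves \eqref{a1}. The inequality \eqref{clip} also shows that $p_m$ minimizes $\|p-q\|_1$ among all $q\le e^{-m}$, which proves \eqref{a2}.

For \eqref{a3}, take $m=m_-$ and $T:=e^mp_m$. Then $0\le T\le1$, and $\int pT=G_-(m)=\eps$ by \eqref{Gm}. Hence every $q$ satisfies
\[
\eps-\|p-q\|_1\le\int qT\le\|q\|_2\|T\|_2 .
\]
Both inequalities are equalities for $q=p_m$, because $T=1$ wherever $p\ne p_m$, and $p_m$ is proportional to $T$. Therefore $e^{\ell_2^\eps/2}=2\|T\|_2$ and $\eps-G_+(m)=e^{-m}\|T\|_2^2$.
\end{IEEEproof}

\subsection{Semi-finite block-length analysis}
\begin{theorem}\label{T1}
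Assume that $X=-\log P_{A|E}(A|E)$ satisfies \eqref{M}. Then
\begin{align}
H_{\min}^\eps&=c_n+s_++O(r_n),\label{t1}\\
\ell_{\min}^\eps&=c_n+2\log\Big(2\rho_n\max_s\{-e^{s/2}\psi_+(s)\}\Big)+O(r_n),\label{t2}\\
\ell_2^\eps&=c_n+s_-+\log\big(-4\rho_n\psi_+(s_-)\big)+O(r_n).\label{t3}
\end{align}
In the non-lattice case, these expansions are
\begin{align}
H_{\min}^\eps&=c_n+1+O(r_n),\label{n1}\\
\ell_{\min}^\eps&=c_n+2\log(4\rho_n)-1+O(r_n),\label{n2}\\
\ell_2^\eps&=c_n+\log(8\rho_n)-1+O(r_n).\label{n3}
\end{align}
We always have $r_n\to0$. We have $r_n=O(1/\sqrt n)$ in the lattice case, and also when
\begin{equation}
\int_1^\infty\frac{dt}{t^2(1-|f(t)|)}<\infty. \label{C}
\end{equation}
\end{theorem}

The proof is given in Section \ref{S6}. Condition \eqref{C} forces $X$ to be non-lattice. It follows from Cram\'er's condition $\limsup_{t\to\infty}|f(t)|<1$, but unlike that condition it can hold on finite alphabets.

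\subsection{Comparison with the original statement}
In the notation of \cite{H18}, $\gamma=e^{v(d)}$ and $\mu_3/V=\sqrt V\kappa$, where $\kappa$ is the skewness of $X$. Since $2\log\rho_n=-\log(2\pi nV)-z^2$, the assertions of \cite[Theorem 1]{H18} are
\begin{align}
H_{\min}^\eps&=c_n+\gamma+O(1/\sqrt n),\label{h1}\\
\ell_{\min}^\eps&=c_n+2\log(4\rho_n)-2+\gamma+O(1/\sqrt n),\label{h2}\\
\ell_2^\eps&\ge c_n+\log(16\rho_n/\gamma)-2+O(1/\sqrt n).\label{h3}
\end{align}
Under \eqref{C}, the relations \eqref{n1} and \eqref{n2} are exactly \eqref{h1} and \eqref{h2}, while \eqref{n3} improves \eqref{h3} by $1-\log2>0$. The following proposition, proved in the appendix, shows that \eqref{C} is typical and that our changes to the statement are necessary.

\begin{proposition}\label{P1}
\begin{itemize}
\item[(i)] For finite alphabets with $|{\cal A}|\ge2$ and $|{\cal A}||{\cal E}|\ge3$, Lebesgue almost every $P_{AE}$ satisfies \eqref{C}.
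\item[(ii)] For every lattice source satisfying \eqref{M}, the right-hand sides of \eqref{h1} and \eqref{h2} are too large by at least $d/2-o(1)$. The inequality \eqref{h3} holds when $d\le3$. It fails when $d$ is sufficiently large and $\eps\ne1/2$.
\item[(iii)] For each $\eps\ne1/2$, there is a non-lattice source with $|{\cal A}|=3$ and $|{\cal E}|=1$ for which the error in \eqref{n1} is not $O(1/\sqrt n)$.
\end{itemize}
\end{proposition}

\section{Hypothesis Testing}\label{S4}
The coding results of \cite{H18} rest on two further expansions, which our method also gives. Let $P$ be a distribution that is absolutely continuous with respect to a $\sigma$-finite measure $Q$. In this section, $X:=\log\frac{dP}{dQ}$ under $P$. For a test $T$ with values in $[0,1]$, put $\alpha(T):=\int(1-T)\,dP^n$ and $\beta(T):=\int T\,dQ^n$. The hypothesis testing and dependence testing quantities are
\begin{align}
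D_h^\eps&:=-\log\min\{\beta(T):\alpha(T)\le\eps\},\\
D_{DT}^\eps&:=\max\{m:\min_T[\alpha(T)+e^m\beta(T)]\le\eps\}.
\end{align}
The sign of $m$ in the second definition is the one used in \cite[Section X-B]{H18}.

\begin{theorem}\label{T2}
Assume that $X=\log\frac{dP}{dQ}$ satisfies \eqref{M}. Then
\begin{align}
D_h^\eps&=c_n-\log\Big(\rho_n\max_se^{-s}\psi_-(s)\Big)+O(r_n),\\
D_{DT}^\eps&=c_n+s_-+O(r_n),
\end{align}
where $r_n$ behaves as in Theorem \ref{T1}. In the non-lattice case, the main terms are $c_n-\log\rho_n$ and $c_n-1$.
\end{theorem}

\begin{remark}
The non-lattice formula for $D_h^\eps$ goes back to Strassen \cite{Strassen}, who also considered the lattice case. It agrees with \cite[Theorem 2]{H18} when $\kappa$ is read as the skewness of $X$. The non-lattice formula of \cite[Theorem 3]{H18} for $D_{DT}^\eps$ has an extra term $-\frac12\log V$, which should be removed.
\end{remark}

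\section{Fourier Inversion}\label{S5}
We use the inversion formula of Gil-Pelaez \cite{GP}: a random variable $Z$ with finite mean and without atoms satisfies
\[
\Pr\{Z\le0\}=\frac12-\frac1\pi\int_0^\infty\im\big(\E e^{itZ}\big)\frac{dt}t .
\]
By \eqref{M}, we have $\log f(t)=-Vt^2/2-i\mu_3t^3/6+O(t^4)$ near zero. Fix $\delta\in(0,1)$ such that $\delta d<\pi$ and $|\log f(t)+Vt^2/2|\le Vt^2/4$ for $|t|\le\delta$. On this interval, $|f(t)|^n\le e^{-nVt^2/4}$, and the inequality $|e^w-1-w|\le|w|^2e^{|w|}$ gives
\begin{equation}
f(t)^n=e^{-nVt^2/2}\Big(1-\frac{in\mu_3t^3}6\Big)+O\big((nt^4+n^2t^6)e^{-nVt^2/4}\big).\label{tay}
\end{equation}
Error terms of this kind are integrated by $\int|t|^je^{-nVt^2/4}dt=O(n^{-(j+1)/2})$.

\begin{lemma}\label{L2}
Under \eqref{M}, uniformly in $s\in\mathbb{R}$,
\begin{equation}
G_\pm(c_n+s)=\eps+\rho_n\big[\psi_\pm(s)+O\big(r_n(1+s^2)\big)\big].\label{key}
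\end{equation}
\end{lemma}

\begin{IEEEproof}
Replacing $(X,\eps,s)$ by $(-X,1-\eps,-s)$ changes the signs of $c_n$ and $\theta_n$, and exchanges the two claims. So we treat only $G_+$. Put
\[
m:=c_n+s,\quad x:=m-n\mu,\quad y:=\frac{x}{\sqrt{nV}},\quad h(t):=\E e^{it(S-m)}=e^{-itx}f(t)^n .
\]
Since $\E e^{itW}=1/(1-it)$, the inversion formula gives
\begin{equation}
G_+(m)=\frac12-\frac1\pi\int_0^\infty\im\frac{h(t)}{t(1-it)}\,dt.\label{inv}
\end{equation}
The following estimates of this integral are uniform in $m$.

\emph{The range $t\le\delta$.} By \eqref{tay} and $1/(1-it)=1+it+O(t^2)$, the integrand is
\[
e^{-nVt^2/2}\Big[-\frac{\sin tx}t+\Big(1-\frac{n\mu_3t^2}6\Big)\cos tx\Big]
+O\big((t+nt^3+n^2t^5)e^{-nVt^2/4}\big).
\]
The error integrates to $O(1/n)$. The main term can be integrated over $(0,\infty)$ at an exponentially small cost. We use the identity $\Phi(y)=\frac12+\frac1\pi\int_0^\infty e^{-nVt^2/2}\frac{\sin tx}{t}\,dt$ and its first and third derivatives in $x$. They show that this range, together with the term $\frac12$, contributes
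\begin{equation}
\Phi(y)-\frac{\varphi(y)}{\sqrt{nV}}\Big[1+\frac{\mu_3}{6V}(y^2-1)\Big]+O(1/n).\label{main}
\end{equation}

\emph{The range $t>\delta$, non-lattice case.} The integrand is at most $|f(t)|^n/t^2$ in absolute value, and $|f|<1$ on $[\delta,1]$. Hence this range contributes $O(r_n/\sqrt n)$.

\emph{The range $t>\delta$, lattice case.} Put $t_k:=2\pi k/d$ and $u:=m-nb=\theta_n+s$. Since $S\in nb+d\mathbb{Z}$, we have $h(t_k+t)=e^{-it_ku}h(t)$. Outside the intervals $[t_k-\delta,t_k+\delta]$, the function $|f|$ stays away from $1$, so the contribution is exponentially small. At the point $t_k+t$ with $k\ge1$ and $|t|\le\delta$, the factor multiplying $h$ in \eqref{inv} is $\frac1{t_k(1-it_k)}+O(|t|/k^2)$. Also, \eqref{tay} gives
\[
\int_{-\delta}^\delta h(t)\,dt=\frac{2\pi\varphi(y)}{\sqrt{nV}}+O(1/n),\qquad
\int_{-\delta}^\delta|t\,h(t)|\,dt=O(1/n).
\]
Hence, up to $O(1/n)$, adding these intervals replaces the first term $1$ in the bracket of \eqref{main} by
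\[
1+2\sum_{k\ge1}\im\frac{e^{-it_ku}}{t_k(1-it_k)}
=1+\sum_{k\ne0}\Big(\frac1{it_k}+\frac1{1-it_k}\Big)e^{-it_ku}=g(u).
\]
The last equality holds because $g$ is continuous and the series is its absolutely convergent Fourier series. Indeed, $g$ has mean $1$, and $1/(it_k)$ and $1/(1-it_k)$ are the Fourier coefficients of $u-d/2$ and $\gamma e^{-u}$ on $[0,d]$.

\emph{Conclusion.} In both cases, we have shown that
\[
G_+(m)=\Phi(y)-\frac{\varphi(y)}{\sqrt{nV}}\Big[g(\theta_n+s)+\frac{\mu_3}{6V}(y^2-1)\Big]+O(r_n/\sqrt n).
\]
Here $y=z+(s+K)/\sqrt{nV}$ with $K:=\mu_3(z^2-1)/(6V)$. The functions $\varphi(y)$ and $(y^2-1)\varphi(y)$ are Lipschitz. So, up to $O((1+s^2)/n)$, the first term is $\eps+\rho_n(s+K)$ and the subtracted term is $\rho_n(g(\theta_n+s)+K)$. This proves \eqref{key}.
\end{IEEEproof}

\begin{lemma}\label{L3}
Under \eqref{M}, we have $r_n\to0$. If \eqref{C} also holds, then $r_n=O(1/\sqrt n)$.
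\end{lemma}

\begin{IEEEproof}
Only the non-lattice case needs proof. The second claim follows from $n|f|^n\le\sum_{j\ge0}|f|^j=1/(1-|f|)$.

For the first claim, we use a standard positivity argument. We may assume that $n$ is even, since $|f|^n$ decreases in $n$. Then $|f|^n$ is the characteristic function of a variable $Y$. The function $\Lambda(u):=(1-|u|/\delta)_+$ has a Fourier transform $\hat\Lambda\ge0$. Hence, for every $t$,
\[
\int|f(t+u)|^n\Lambda(u)\,du=\E\big[e^{itY}\hat\Lambda(Y)\big]\le\E\hat\Lambda(Y)=\int|f(u)|^n\Lambda(u)\,du=O(1/\sqrt n).
\]
So $\sqrt n\int_I|f|^n$ is bounded uniformly over intervals $I$ of length $\delta$. It follows that $\sqrt n\int_R^\infty|f|^nt^{-2}dt=O(1/R)$ uniformly in $n$ and $R\ge1$. For each fixed $R$, the integral over $[1,R]$ is exponentially small in $n$.
\end{IEEEproof}

\begin{remark}\label{R2}
The proof in \cite{H18} assumes that the Edgeworth expansion of the distribution function of $S$ has error $O(1/n)$. This is not true for every source. When it holds uniformly, it gives $\Pr\{S\le c_n+s\}=\eps+\rho_ns+O((1+s^2)/n)$. Replacing $s$ by $s\mp W$ and averaging yields \eqref{key} with $\psi_\pm(s)=s\mp1$ and with $1/\sqrt n$ in place of $r_n$. The next section then proves \eqref{h1}--\eqref{h3} for these sources as well.
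\end{remark}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{S6}
The claims on $r_n$ are Lemma \ref{L3}. The zeros $s_\pm$ are bounded, the slopes of $\psi_\pm$ are bounded below, and $r_n\to0$. By \eqref{key}, the function $G_\pm(c_n+s)-\eps$ therefore changes sign within $O(r_n)$ of $s_\pm$. That is,
\begin{equation}
m_\pm=c_n+s_\pm+O(r_n).\label{q}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
Since $V>0$, we have $\mu<\log|{\cal A}|$. So $m_+<n\log|{\cal A}|$ for large $n$, and \eqref{t1} follows from \eqref{a1} and \eqref{q}.

Next, put $m=c_n+s$ in \eqref{a2}. Both $\eps-G_+(c_n+s)$ and $-\psi_+(s)$ are negative when $s$ exceeds a constant $C$, and $e^{s/2}(1+s^2)$ is bounded for $s\le C$. Hence \eqref{key} gives
\[
e^{(\ell_{\min}^\eps-c_n)/2}=2\rho_n\Big[\max_s\{-e^{s/2}\psi_+(s)\}+O(r_n)\Big].
\]
The choice $s=s_+-1$ shows that the maximum is bounded away from zero. Taking logarithms gives \eqref{t2}.

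Finally, \eqref{key} and \eqref{q} give $\eps-G_+(m_-)=\rho_n[-\psi_+(s_-)+O(r_n)]$. By \eqref{gb}, we have $-\psi_+(s_-)=\psi_-(s_-)-\psi_+(s_-)\ge2\gamma e^{-d/2}$. Taking logarithms in \eqref{a3} gives \eqref{t3}.

In the non-lattice case, $s_\pm=\pm1$, $\max_se^{s/2}(1-s)=2e^{-1/2}$, and $-\psi_+(-1)=2$. These values give \eqref{n1}--\eqref{n3}.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}
Pointwise minimization gives $\min_T[\alpha(T)+e^m\beta(T)]=G_-(m)$, as in \cite{PPV}. Thus $D_{DT}^\eps=m_-$, and \eqref{q} applies.

Every test with $\alpha(T)\le\eps$ therefore satisfies $\beta(T)\ge e^{-m}(G_-(m)-\eps)$ for all $m$. Equality holds for the randomized likelihood ratio test with $\alpha(T)=\eps$ when $e^m$ is its threshold. This gives the usual dual form of the Neyman--Pearson lemma,
\[
e^{-D_h^\eps}=\max_me^{-m}(G_-(m)-\eps).
\]
Put $m=c_n+s$. Only $s\ge-C$ matters for a suitable constant $C$, and $e^{-s}(1+s^2)$ is bounded there. By \eqref{key}, the right-hand side is $\rho_ne^{-c_n}[\max_se^{-s}\psi_-(s)+O(r_n)]$. The choice $s=s_-+1$ bounds this maximum away from zero, so we may take logarithms. In the non-lattice case, $\max_se^{-s}(s+1)=1$.\hfill$\square$

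\section{Conclusions}\label{S7}
We have obtained the three expansions for secure random number generation, and the two for hypothesis testing, from the single estimate \eqref{key}. Table \ref{tab} compares the outcome with the original statement. These are expansions of bounds on the key length. The gap $H_{\min}^\eps-\ell_2^\eps=\frac12\log n+O(1)$ remains, and since both expansions are equalities, closing it requires a better single shot bound.

\begin{table}[h]
\caption{Theorem \ref{T1} compared with the original statement, under \eqref{M}.}\label{tab}
\centering
\begin{tabular}{|l|l|c|}
\hline
Source & Constant terms & Error\\ \hline
Non-lattice with \eqref{C} & Same; that of $\ell_2^\eps$ improved by $1-\log2$ & $O(1/\sqrt n)$\\ \hline
Any non-lattice & Same; that of $\ell_2^\eps$ improved by $1-\log2$ & $o(1)$\\ \hline
Lattice & Replaced by periodic functions of $\theta_n$ & $O(1/\sqrt n)$\\ \hline
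\end{tabular}
\end{table}

\appendices
\section{Proof of Proposition \ref{P1}}
\emph{(i)} Let $\langle\cdot\rangle$ be the distance to the nearest integer. Suppose that $X$ has distinct atoms $x_0,x_1,x_2$. Put $\lambda:=(x_2-x_0)/(x_1-x_0)$, and write $t|x_1-x_0|/(2\pi)=k+u$ with $k\in\mathbb{Z}$ and $|u|\le1/2$. With an independent copy $X'$ of $X$, there are constants $c,c'>0$ such that
\[
2(1-|f(t)|)\ge1-|f(t)|^2=\E[1-\cos t(X-X')]
\ge c\big(u^2+\langle\lambda(k+u)\rangle^2\big)\ge c'\big(u^2+\langle k\lambda\rangle^2\big).
\]
Integrating the reciprocal in $u$, we see that \eqref{C} holds if $\sum_{k\ge1}(k^2\langle k\lambda\rangle)^{-1}<\infty$. This series converges for almost every $\lambda$, because the same series with exponent $-2/3$ in place of $-1$ is integrable over each unit interval.

Now take $x_0,x_1$ to be the values of $X$ at two points of ${\cal A}\times{\cal E}$ with the same second coordinate, and $x_2$ its value at a third point. The map $P_{AE}\mapsto(x_1-x_0,x_2-x_0)$ is smooth and has rank two on the open simplex. So the exceptional sources form a null set.

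\emph{(ii)} By \eqref{gb}, we have $-\psi_+(s)\le\gamma-d/2-s$. Hence
\[
s_+\le\gamma-d/2,\qquad \max_s\{-e^{s/2}\psi_+(s)\}\le2e^{(\gamma-d/2-2)/2}.
\]
With \eqref{t1} and \eqref{t2}, this proves the first claim.

Put $w:=-\theta_n-s_-$, so that $s_-=-g(w)$. The main term of \eqref{t3} minus that of \eqref{h3} is
\[
J(w):=2-g(w)+\log\frac{\gamma(g(w)+g(-w))}4\ \ge\ 2-\gamma+\log\frac{\gamma^2}2,
\]
where we used \eqref{gb}. The lower bound is concave in $\gamma$, and is positive at $\gamma=1$ and $\gamma=4$. Since $1\le\gamma\le1+d$, the inequality \eqref{h3} holds for $d\le3$.

When $\eps\ne1/2$, every point modulo $d$ is a limit point of $\theta_n=n(\mu-b)+z\sqrt{nV}+K$, with $K$ as in the proof of Lemma \ref{L2}. Indeed, if $(\mu-b)/d$ is rational, restrict $n$ to multiples of its denominator; then $z\sqrt{nV}$ diverges with steps tending to zero. Otherwise, use $\theta_{n+k}-\theta_n\to k(\mu-b)$ for each fixed $k$, and the density of these multiples modulo $d$.

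Along a subsequence with $\theta_n\to g(0)$ modulo $d$, we have $s_-\to-g(0)$ and $J(w)\to J(0)$. Since $d/2\le g(0)\le\gamma\le1+d$, the value $J(0)$ is negative for large $d$. Then \eqref{h3} fails.

\emph{(iii)} Let $P_A$ be proportional to $(1,e^{-1},e^{-\lambda})$ with $\lambda\in[2,3]$. This source is lattice exactly when $\lambda$ is rational. By \eqref{a1}, the error $R_n(\lambda):=H_{\min}^\eps-c_n-1$ is continuous in $\lambda$. For rational $\lambda$, choose a subsequence with $\theta_n\to-g(0)$ modulo $d$. Along it, \eqref{t1} gives
\[
R_n(\lambda)\to g(0)-1=\frac d2\coth\frac d2-1>0 .
\]
So, for each integer $j$, the open set $\{\lambda:\sup_n\sqrt n|R_n(\lambda)|>j\}$ contains all rationals in $[2,3]$. By Baire's theorem, some irrational $\lambda$ lies in all these sets.\hfill$\square$

\end{document}
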